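# Negative dynamic programming with aggregators that have no asymptotes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stationary optimization problems with a finite-dimensional state whose objective is generated by a nonpositive, monotone Koopmans aggregator. If the hypograph of the aggregator is convex and has no flat asymptote, then a stationary optimal policy exists and value iteration from zero converges. No curvature, coercivity, discounting or recession condition is required. The main theorem also admits arbitrary closed restrictions on quantities that remain bounded, and in this form it contains the existence theorem of Montrucchio and Privileggi for strongly concave aggregators. The absence of asymptotes characterizes the closed convex state spaces on which all concave polynomial problems are solvable. The theorem extends to stochastic models in which each shock has finitely many successors and the convex part of the data is common to all shocks.

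**Keywords:** Negative Dynamic Programming; Recursive Utility; Frank–Wolfe Theorem; Asymptotes of Convex Sets.

**JEL Classification:** C61, C65, D81

## 1 Introduction

Recursive objectives originate with Koopmans [12]. Following Lucas and Stokey [13], they are usually built from an aggregator $W(x,y,\zeta)$, which evaluates a move from $x$ to $y$ followed by the continuation utility $\zeta$. A nonpositive aggregator leads to a non-additive version of the negative dynamic programming of Strauch [23], in which optimal paths may fail to exist and finite-horizon values may converge to the wrong limit. Montrucchio and Privileggi [16, Theorem 1] proved existence for concave aggregators that are strongly concave in $x$ or in $y$ at $\zeta=0$ and whose slope in $\zeta$ is bounded away from zero. In their argument, curvature makes the objective coercive on a Hilbert space of paths.

The other general infinite-horizon results known to us also rely on some form of compactness. Bertsekas [5] requires compact level sets in the problems solved by value iteration. More recent theories ([2], [7], [17], [18]) accommodate very general preferences and discounting, but they either obtain maximizers from compactness or postulate them.

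More is known when the horizon is finite. Pennanen, Perkkiö and Rásonyi [19] allow unbounded level sets, provided that the recession directions form a linear space along which the objective is constant. The literature that starts with Frank and Wolfe [10] needs no recession condition at all. Convex polynomial programs attain their finite infima (Belousov and Klatte [3]). The convex sets on which every convex quadratic function bounded from below attains its infimum are precisely those without asymptotes (Klee [11]; Martínez-Legaz, Noll and Sosa [15]). These arguments are finite-dimensional, and in infinite dimension additional closedness conditions are imposed (see, e.g., [21]).

Our aim is to show that the convex Frank–Wolfe theory survives an infinite horizon when the problem is stationary. For a nonpositive monotone aggregator, *it suffices that the one-period hypograph be convex and have no asymptote*. In particular, optimal paths exist whenever such an aggregator is a minimum of finitely many concave polynomials and the constraints are finitely many convex polynomial inequalities. Theorem 1 is more general, since quantities that stay bounded along good paths may enter the model in any closed way, convex or not. It thereby contains [16, Theorem 1]. It also covers Uzawa's aggregator [24], which is not concave, for the polynomial data described after Corollary 2.

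The proof does not extract a convergent maximizing sequence. We show that an unbounded one reveals finitely many perturbations of the path. By stationarity, these can be replayed from any later date, and a suitable ordering of the replays repairs every constraint that they disturb. Removing constraints along recession directions is the classical technique of [3], [6] and [14]. To our knowledge, what is new is the way of doing so at infinitely many dates at once for non-polyhedral sets. For polyhedral relations, infinite trajectories are also studied in connection with the termination of linear loops ([1], [4]), and we claim no priority for that special case of Proposition 2.

Section 2 presents the model and the facts about asymptotes that we use. Section 3 contains the existence theorem, its consequences and its limits. Section 4 treats stochastic problems. The Appendix proves the closedness result on which both theorems rest.

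## 2 Preliminaries

Let $X\subseteq\mathbb R^n$ be nonempty, and let $D\subseteq X\times X$ have nonempty slices $D(x)=\{y:(x,y)\in D\}$ for all $x\in X$. The aggregator is a function $W:D\times\mathbb R_-\to\mathbb R$. We assume throughout:

**N.1** *$W\le0$, and $W(x,y,\cdot)$ is nondecreasing for every $(x,y)\in D$.*

A path ${}_0\mathbf x=(x_0,x_1,\dots)$ is feasible if $(x_t,x_{t+1})\in D$ for all $t$. Its shifts are ${}_t\mathbf x=(x_t,x_{t+1},\dots)$. As in [16], set
$$U_0\equiv0,\qquad U_{k+1}({}_0\mathbf x)=W\big(x_0,x_1,U_k({}_1\mathbf x)\big).$$
By N.1 the $U_k$ decrease to a limit $U_\infty$ with values in $[-\infty,0]$. Let $v_k(x)$ and $v(x)$ be the suprema of $U_k$ and $U_\infty$ over the feasible paths from $x$. Both equal $-\infty$ outside $X$, and $v_k\ge v_{k+1}\ge v$. By convention, $W(x,y,-\infty)=-\infty$.

The *hypograph* of the aggregator is
$$H=\{(x,\lambda,y,\zeta):(x,y)\in D,\ \zeta\le0,\ \lambda\le W(x,y,\zeta)\}.$$
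It describes the transitions of the pair formed by the state and a promised utility, a familiar device in recursive methods (see [22]).

**Lemma 1** *Assume N.1.*

*i) If $(x_t,\lambda_t,x_{t+1},\lambda_{t+1})\in H$ for all $t\ge0$, then ${}_0\mathbf x$ is feasible and $U_\infty({}_0\mathbf x)\ge\lambda_0$.*

*ii) If ${}_0\mathbf x$ is feasible and $\lambda_0\le U_k({}_0\mathbf x)$, there are $\lambda_1,\dots,\lambda_k$ such that $(x_t,\lambda_t,x_{t+1},\lambda_{t+1})\in H$ for $t<k$.*

**Proof.** (i) We have $U_0({}_t\mathbf x)=0\ge\lambda_t$ for all $t$. If $U_k({}_t\mathbf x)\ge\lambda_t$ for all $t$, then $U_{k+1}({}_t\mathbf x)\ge W(x_t,x_{t+1},\lambda_{t+1})\ge\lambda_t$ for all $t$. Let $k\to\infty$.

(ii) Take $\lambda_t=U_{k-t}({}_t\mathbf x)$ for $1\le t\le k$. ■

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm.

**Definition 1** *An* asymptote *of a convex set $C\subseteq\mathbb R^d$ is an affine subspace, possibly a single point, that is disjoint from $C$ and at distance zero from it.*

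**Proposition 1**

*i) A convex set $C$ has no asymptote if and only if all its linear images are closed, and if and only if $C+E$ is closed for every linear subspace $E$.*

*ii) The class of convex sets without asymptotes is stable under affine images, affine preimages, finite intersections and finite products.*

*iii) This class contains all compact convex sets and all sets defined by finitely many convex polynomial inequalities.*

Parts (i) and (ii) go back to Klee [11]; see [15, Theorem 1, Propositions 6 and 7, Corollaries 2 and 4]. Compact sets are covered by (i). The rest of (iii) follows by applying the attainment theorem of [3] to the squared distance from an affine subspace.

We shall also use the following standard fact [20, Section 8]. If $C$ is closed and convex, $c^k\in C$, $\|c^k\|\to\infty$ and $c^k/\|c^k\|\to d$, then $d$ is a *recession direction* of $C$. That is, $C+\alpha d\subseteq C$ for all $\alpha\ge0$.

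## 3 Aggregators without asymptotes

We split the hypograph into a convex part, which may be unbounded, and an arbitrary closed part, which involves only bounded quantities. Auxiliary variables $a\in\mathbb R^m$, with $m\ge0$, are allowed.

A *representation* of $W$ consists of a convex set $G$ of points $q=(x,\lambda,y,\zeta,a)$, a linear map $L$ on the space of such points, and a closed set $K$, such that
$$H=\{(x,\lambda,y,\zeta):\ q\in G\text{ and }Lq\in K\text{ for some }a\}.$$
A *chain* of length $k\le\infty$ from $(x_0,\lambda_0)$ is a sequence
$$q_t=(x_t,\lambda_t,y_t,\zeta_t,a_t)\in G\cap L^{-1}(K),\qquad 0\le t<k,$$
in which consecutive terms satisfy $(x_{t+1},\lambda_{t+1})=(y_t,\zeta_t)$. We assume that $W$ has a representation with two properties.

**N.2** *For every $r>0$, the set $G_r=\{q\in G:|Lq|\le r\}$ has no asymptote.*

**N.3** *For every date $t$ and every bounded set $S\subseteq\mathbb R^{n+1}$, there is a finite $k>t$ such that $Lq_t$ is bounded over all chains of length $k$ starting in $S$.*

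If $L=0$, condition N.3 is void. If $L$ is the identity, $G$ is the whole space and $K=H$ is closed, then N.2 is automatic and N.3 is a compactness hypothesis of the traditional kind.

The next proposition is the core of the paper. We state it on a tree because Section 4 requires this. In the present section the tree is the single branch $0,1,2,\dots$

Consider a tree with root $o$ in which every node has a finite, nonempty set of children. Denote by $|\nu|$ the depth of the node $\nu$, with $|o|=0$, and by $\nu^-$ its parent. A *process* $\xi$ consists of an initial value $\xi_{o^-}\in\mathbb R^p$ and a vector $\xi_\nu\in\mathbb R^p$ for each node. Given two $d\times p$ matrices $A$ and $B$, its *outputs* are
$$w_\nu(\xi)=A\xi_{\nu^-}+B\xi_\nu .$$
Sets $C_\nu\subseteq\mathbb R^d$ are called *comparable* if, for all $\nu,\nu'$, there are $b\in\mathbb R^d$ and $\rho>0$ with $C_{\nu'}\subseteq b+\rho C_\nu$.

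**Proposition 2** *Let the $C_\nu$ be nonempty, comparable convex sets without asymptotes. Let $\xi^k$ be processes such that $\xi^k_{o^-}$ converges and*
$$\operatorname{dist}\big(w_\nu(\xi^k),C_\nu\big)\to0\quad\text{for every }\nu .$$
*Then there is a process $\xi$ with $\xi_{o^-}=\lim_k\xi^k_{o^-}$ and $w_\nu(\xi)\in C_\nu$ for every $\nu$.*

The proof is in Appendix A.3. No boundedness of the $\xi^k_\nu$ is assumed, and $\xi$ need not be a cluster point of the sequence.

**Lemma 2** *Assume N.2–3. Suppose that, for infinitely many $k$, there is a chain $q^k$ of length $k$ from $(x^k,\lambda^k)$, and that $(x^k,\lambda^k)\to(x,\lambda)$ along these indices. Then there is an infinite chain from $(x,\lambda)$.*

**Proof.** By N.3 and a diagonal argument, we may assume that $Lq^k_t\to\ell_t$ for every $t$. Since $K$ is closed, $\ell_t\in K$. Fix $q^*\in G$, choose $r_t>\max\{|\ell_t|,|Lq^*|\}$, and set
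$$C_t=G_{r_t}\times\{\ell_t\}\times\{0\}.$$
These sets are nonempty and convex, and they have no asymptotes. They are comparable because, given $t$ and $t'$, we have $q^*+\varepsilon(G_{r_{t'}}-q^*)\subseteq G_{r_t}$ for small $\varepsilon>0$.

Regard $q^k$ as a process. Extend it by zeros, and give it the initial value $q^k_{-1}$ with $(y_{-1},\zeta_{-1})=(x^k,\lambda^k)$ and all other entries zero. Consider the outputs
$$w_t(q)=\big(q_t,\ Lq_t,\ (x_t,\lambda_t)-(y_{t-1},\zeta_{t-1})\big).$$
For fixed $t$ and large $k$ we have $q_t^k\in G_{r_t}$, and the last component of $w_t(q^k)$ vanishes. Hence $\operatorname{dist}(w_t(q^k),C_t)\to0$. The process supplied by Proposition 2 is an infinite chain from $(x,\lambda)$. ■

We can now prove the main result.

**Theorem 1** *Under N.1–3:*

*i) for every $x\in X$ there is a feasible path from $x$ with $U_\infty({}_0\mathbf x)=v(x)$;*

*ii) $v_k\downarrow v$, and $v$ is upper semicontinuous on $\mathbb R^n$;*

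*iii) the Bellman equation*
$$v(x)=\max_{y\in D(x)}W\big(x,y,v(y)\big)$$
*holds on $X$, and there is a policy $h:X\to X$ such that $x_{t+1}=h(x_t)$ generates an optimal path from every initial state.*

**Proof.** Let $x^k\to x$, and suppose that $\lambda=\limsup_k v_k(x^k)>-\infty$. Along a subsequence, $\lambda^k=v_k(x^k)-1/k$ is finite and tends to $\lambda$. Lemma 1(ii) provides a chain of length $k$ from $(x^k,\lambda^k)$, so Lemma 2 provides an infinite chain from $(x,\lambda)$. By Lemma 1(i), some feasible path from $x$ has utility at least $\lambda$. Therefore
$$\limsup_k v(x^k)\le\limsup_k v_k(x^k)\le v(x).$$
This proves upper semicontinuity. Taking $x^k=x$ proves that $v_k\downarrow v$. It also shows that, when $v(x)>-\infty$, there is an infinite chain from $(x,v(x))$, and hence an optimal path. When $v(x)=-\infty$, every feasible path is optimal. Thus (i) and (ii) hold.

Let $y\in D(x)$ with $v(y)>-\infty$. Placing the transition $(x,W(x,y,v(y)),y,v(y))$ in front of an infinite chain from $(y,v(y))$ gives $v(x)\ge W(x,y,v(y))$. This inequality is trivial if $v(y)=-\infty$. In particular the Bellman equation holds when $v(x)=-\infty$, and in that case we choose $h(x)\in D(x)$ arbitrarily.

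If $v(x)>-\infty$, let $(x,v(x),y,\zeta,a)$ be the first term of an infinite chain from $(x,v(x))$, and put $h(x)=y$. The rest of the chain shows that $v(y)\ge\zeta$. Hence $v(y)$ is finite and $v(x)\le W(x,y,v(y))$. This proves the Bellman equation. Along the path generated by $h$ from $x$, Lemma 1(i) applies with $\lambda_t=v(x_t)$, so that path is optimal. ■

We turn to conditions on the primitives. The first one removes curvature altogether.

**Corollary 1** *Assume N.1. The conclusions of Theorem 1 hold if $H$ is convex and has no asymptote. This is the case if $D$ is defined by finitely many convex polynomial inequalities and $W$ is the restriction of a minimum of finitely many concave polynomials in $(x,y,\zeta)$.*

**Proof.** Take $G=H$, $L=0$ and $K=\{0\}$. The last statement follows from Proposition 1(iii). ■

Thus every stationary problem with a nonnegative convex quadratic cost and finitely many convex quadratic constraints has an optimal path, whatever the discount factor $\beta>0$. In the next result the aggregator need not be concave.

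**Corollary 2** *Let $W(x,y,\zeta)=\Phi(u(x,y),\zeta)$, where $u:D\to\mathbb R^m_-$, and where $\Phi:\mathbb R^m_-\times\mathbb R_-\to\mathbb R_-$ is nondecreasing and has compact upper level sets. Suppose that, for every $r>0$, the set*
$$\{(x,y,a):(x,y)\in D,\ a\le u(x,y),\ |a|\le r\}$$
*is convex and has no asymptote. Then N.1–3 hold.*

**Proof.** N.1 is clear. Take
$$G=\{q:(x,y)\in D,\ a\le u(x,y)\},\qquad Lq=(\lambda,\zeta,a),$$
$$K=\{(\lambda,\zeta,a):\zeta\le0,\ a\le0,\ \lambda\le\Phi(a,\zeta)\}.$$
The set $K$ is closed because $\Phi$ is upper semicontinuous, and the monotonicity of $\Phi$ makes $(G,L,K)$ a representation. Each $G_r$ is the product of the set in the statement and a square, so $G$ is convex and N.2 holds. Along a chain, a bound on $\lambda_t$ confines $(a_t,\zeta_t)$ to a compact set. Since $\lambda_{t+1}=\zeta_t$, N.3 follows by induction. ■

The additive case is $\Phi(a,\zeta)=a+\beta\zeta$ with $\beta>0$. Uzawa's aggregator $(\zeta-1)e^{-u(x,y)}$, with $u\le\bar u$, is obtained from the return $u-\bar u$ and $\Phi(a,\zeta)=(\zeta-1)e^{-a-\bar u}$. It therefore has optimal paths whenever $u$ is a concave polynomial bounded from above on $D$, and $D$ is convex without asymptotes.

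At the opposite extreme, Theorem 1 includes coercive problems.

**Corollary 3** *Assume N.1. Let $H$ be closed, and let $W(x,y,\zeta)\le\underline\beta\zeta$ for some $\underline\beta>0$. Suppose that $W(x,y,0)\to-\infty$ as $\|Px+Qy\|\to\infty$ in $D$, where $P$ and $Q$ are matrices such that $sP+Q$ has rank $n$ for some real $s$. Then N.2–3 hold.*

**Proof.** Let $G$ be the whole space, $L$ the identity and $K=H$. Only N.3 needs a proof. Along a chain,
$$0\ge\lambda_{t+1}\ge\lambda_t/\underline\beta,\qquad W(x_t,x_{t+1},0)\ge\lambda_t .$$
So, for chains starting in a bounded set, $\lambda_t$ and $Px_t+Qx_{t+1}$ are bounded at each date.

If an infinite sequence satisfies $x_0=0$ and $Px_t+Qx_{t+1}=0$ for all $t$, then $(sP+Q)\sum_t x_ts^t=0$ as a formal power series in $s$. Some minor of order $n$ of $sP+Q$ is a nonzero polynomial, so the sequence vanishes. By Lemma 3(i) in the Appendix, each $x_t$ is therefore a linear function of $x_0$ and of finitely many vectors $Px_j+Qx_{j+1}$. This proves N.3. ■

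**Remark 1** Corollary 3 contains [16, Theorem 1]. In that theorem $D$ is closed and convex, $W(\cdot,\cdot,0)\le0$, and $W$ is upper semicontinuous in $(x,y)$ and nondecreasing and continuous in $\zeta$. These properties give N.1 and the closedness of $H$. Assumption W.7 of [16] gives $W(x,y,\zeta)\le W(x,y,0)+\underline\beta\zeta\le\underline\beta\zeta$.

Assumption W.6 of [16] requires $W(x,y,0)+\frac12\alpha_1\|x\|^2+\frac12\alpha_2\|y\|^2$ to be concave, with $\alpha_1,\alpha_2\ge0$ not both zero. Fix $(x^0,y^0)\in D$. Since $W(\cdot,\cdot,0)\le 0$ at the midpoint of $(x,y)$ and $(x^0,y^0)$,
$$W(x,y,0)\le-W(x^0,y^0,0)-\tfrac14\big(\alpha_1\|x-x^0\|^2+\alpha_2\|y-y^0\|^2\big).$$
Hence Corollary 3 applies with $(P,Q)=(I,0)$ or $(0,I)$. Neither the joint concavity of $W$ nor the maximizer postulated in W.8 of [16] is used. Corollary 3 is itself within the reach of compactness arguments such as those of [5]. The advance lies in Corollaries 1 and 2.

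**Example 1** This elementary model shows how the earlier hypotheses can all fail together. Let $x=(s,\kappa)\in\mathbb R\times\mathbb R_+$ and $y=(s',\kappa')$, and take
$$D=\{(s')^2\le\kappa,\ \kappa'\ge\kappa^2+2\},\qquad W=-s^2-(s'-s)^2+\beta\zeta,\quad\beta>0 .$$
Corollary 1 applies, and $v$ is finite on $X$. Each $v_k$ is nondecreasing in $\kappa$, so every nonempty upper level set of $W(x,\cdot,v_k(\cdot))$ is unbounded, contrary to the hypothesis of [5]. In each finite-horizon problem, raising the last $\kappa_t$ is a recession direction and lowering it is not, contrary to the hypothesis of [19]. Finally, $\kappa_t\ge2^{2^{t-1}}$ for $t\ge1$, so no feasible path belongs to the weighted Hilbert spaces of [16].

The absence of asymptotes is the exact requirement on a convex state space.

**Proposition 3** *Let $X$ be a nonempty closed convex set and let $\beta>0$. The following are equivalent:*

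*i) $X$ has no asymptote;*

*ii) an optimal path exists from every state whenever $D$ has nonempty slices and is cut from $X\times X$ by finitely many convex polynomial inequalities, and $W=u+\beta\zeta$ with $u$ a concave polynomial that is nonpositive on $D$.*

**Proof.** Under (i), Proposition 1 shows that $H$ has no asymptote, and Corollary 1 gives (ii).

Conversely, let $F$ be an asymptote of $X$. Take $D=X\times X$ and the concave quadratic function $u(x,y)=-\operatorname{dist}(y,F)^2$. Every feasible path has negative utility. For each $\varepsilon>0$, however, we can choose the states so that $u(x_t,x_{t+1})\ge-\varepsilon(2\beta)^{-t}$ for all $t$, which yields utility at least $-2\varepsilon$. Thus $v=0$ is not attained. ■

Theorem 1 does not follow from the solvability of the finite-horizon problems, as the next example shows.

**Example 2** Let $x=(c,b)\in X=[0,1]\times\mathbb R_+$, and let $D\subseteq X\times X$ be the polyhedron given by $c'=0$ and $b'\ge b-1$. Take
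$$W=-(1-c)(b'-b+1)+\beta\zeta,\qquad x_0=(1,0).$$
The return is zero at date $0$ and equals $-(b_{t+1}-b_t+1)$ at each date $t\ge1$. If we choose an integer $b_1=N$ and then $b_{t+1}=\max\{b_t-1,0\}$, the return is zero up to date $N$ and $-1$ afterwards. So every finite-horizon problem has a solution, with value $0$.

No path has zero return forever, because $b_t\ge0$. For $0<\beta<1$, the value $v(x_0)=0$ is therefore not attained. For $\beta=1$, the first $T+1$ returns add up to at most $b_1-T$, so $v(x_0)=-\infty$ although $v_k(x_0)=0$ for all $k$.

Hence the original Frank–Wolfe theorem, which allows indefinite quadratic objectives, has no counterpart here. Since $c_t$ is exogenous, the example is also a linear program whose return differs at date $0$ only. Stationarity is thus essential in Corollary 1.

## 4 Stochastic programming

Let $Z$ be a set of shocks, and suppose that each $z\in Z$ has a finite, nonempty set $\Gamma(z)$ of possible successors. For each $z$ we are given a constraint $D_z\subseteq X\times X$ with nonempty slices, an aggregator $W_z$ on $D_z\times\mathbb R_-$, and a certainty equivalent $M_z:\mathbb R_-^{\Gamma(z)}\to\mathbb R_-$. We set $M_z=-\infty$ when one of its arguments is $-\infty$.

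The histories that start from a given shock form a tree as in Section 3. Let $z_\nu$ be the last shock of the history $\nu$, and let $\nu'$ range over the children of $\nu$. A *plan* from $(x,z)$ is a family $(y_\nu)$ with $(x_\nu,y_\nu)\in D_{z_\nu}$, where $x_o=x$ and $x_{\nu'}=y_\nu$. Its partial returns are
$$U_0^\nu=0,\qquad U_{k+1}^\nu=W_{z_\nu}\Big(x_\nu,y_\nu,M_{z_\nu}\big((U_k^{\nu'})_{\nu'}\big)\Big).$$
Under S.1 below they decrease in $k$. The values $v_k(x,z)$ and $v(x,z)$ are the suprema of $U_k^o$ and $\lim_kU_k^o$ over all plans.

**S.1** *Each $W_z$ satisfies N.1, and each $M_z$ is nondecreasing and upper semicontinuous.*

**S.2** *Each $W_z$ has a representation $(G,L,K_z)$, where $G$ and $L$ do not depend on $z$ and satisfy N.2.*

A chain of length $k\le\infty$ from $(x_o,\lambda_o)$ is now a family $q_\nu\in G\cap L^{-1}(K_{z_\nu})$, $|\nu|<k$, such that
$$x_{\nu'}=y_\nu,\qquad \zeta_\nu\le M_{z_\nu}\big((\lambda_{\nu'})_{\nu'}\big)\qquad\text{whenever }|\nu|+1<k. \tag{1}$$

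**S.3** *For every initial shock, every history $\nu$ and every bounded set $S$, there is a finite $k>|\nu|$ such that $(Lq_\nu,\lambda_\nu,\zeta_\nu)$ is bounded over all chains of length $k$ starting in $S$.*

**Theorem 2** *Under S.1–3, $v_k\downarrow v$, each $v(\cdot,z)$ is upper semicontinuous, and*
$$v(x,z)=\max_{y\in D_z(x)}W_z\Big(x,y,M_z\big(v(y,\cdot)\big)\Big)\qquad\text{on }X\times Z .$$
*Moreover, there is a policy $h:X\times Z\to X$ that generates an optimal plan from every $(x,z)$.*

**Proof.** Both parts of Lemma 1 carry over. Along an infinite chain, induction on $k$ gives $U_k^\nu\ge\lambda_\nu$ for all $\nu$. Conversely, a plan with $U^o_k\ge\lambda_o$ yields a chain of length $k$ if we put $\lambda_\nu=U^\nu_{k-|\nu|}$ for $\nu\ne o$ and $\zeta_\nu=M_{z_\nu}((U^{\nu'}_{k-|\nu|-1})_{\nu'})$.

Lemma 2 carries over as well. Fix the initial shock, and let $q^k$ be chains of length $k$ from $(x^k,\lambda^k)\to(x,\lambda)$. The tree is countable, so by S.3 we may assume that
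$$(Lq^k_\nu,\lambda^k_\nu,\zeta^k_\nu)\to(\ell_\nu,\bar\lambda_\nu,\bar\zeta_\nu)\quad\text{for every }\nu .$$
Then $\ell_\nu\in K_{z_\nu}$ and $\bar\lambda_o=\lambda$. By upper semicontinuity, the limits satisfy the inequality in (1). Choose $r_\nu$ as in Lemma 2, and apply Proposition 2 with $y^k_{o^-}=x^k$ and
$$w_\nu(q)=(q_\nu,\ Lq_\nu,\ \lambda_\nu,\ \zeta_\nu,\ x_\nu-y_{\nu^-}),\qquad C_\nu=G_{r_\nu}\times\{(\ell_\nu,\bar\lambda_\nu,\bar\zeta_\nu,0)\}.$$
The result is an infinite chain from $(x,\lambda)$.

The first paragraph of the proof of Theorem 1 now gives convergence and upper semicontinuity. It also gives an infinite chain from $(x,v(x,z))$ whenever $v(x,z)$ is finite.

If $y\in D_z(x)$ and all the values $v(y,z')$, $z'\in\Gamma(z)$, are finite, we can attach the corresponding chains to a common root. This yields $v(x,z)\ge W_z(x,y,M_z(v(y,\cdot)))$, an inequality that is trivial for the other $y$.

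If $v(x,z)$ is finite, let $h(x,z)$ be the first decision $y_o$ of an infinite chain from $(x,v(x,z))$. At each child $\nu'$ of the root we have $\lambda_{\nu'}\le v(y_o,z_{\nu'})$, so the reverse inequality holds at $y_o$. Following $h$, with $\lambda_\nu=v(x_\nu,z_\nu)$ and $\zeta_\nu=M_{z_\nu}(v(y_\nu,\cdot))$, produces an infinite chain and hence an optimal plan. Where $v=-\infty$, any feasible choice of $h$ will do. ■

**Corollary 4** *Let $u$ be an $\mathbb R^m_-$-valued function on a set $\widetilde D$ of triples $(x,y,e)$. Suppose that the sets*
$$\{(x,y,e,a):(x,y,e)\in\widetilde D,\ a\le u(x,y,e),\ |a|\le r\}$$
*are convex and have no asymptotes. Given vectors $e_z$, let*
$$D_z=\{(x,y):(x,y,e_z)\in\widetilde D\},\qquad W_z(x,y,\zeta)=\Phi_z\big(u(x,y,e_z),\zeta\big).$$
*If all $\Phi_z$ and $M_z$ are nonpositive and nondecreasing and have compact upper level sets, then S.1–3 hold.*

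**Proof.** Proceed as in Corollary 2, with auxiliary variable $(a,e)$ and $Lq=(\lambda,\zeta,a,e)$, and include the equation $e=e_z$ in $K_z$. A bound on $\lambda_\nu$ bounds $(a_\nu,\zeta_\nu)$ through $\Phi_{z_\nu}$. It then bounds every $\lambda_{\nu'}$ through (1). ■

Expected utility and the exponential certainty equivalent are admissible when every successor has positive probability.

**Example 3** The finiteness of $\Gamma(z)$ cannot be dropped. Let $D_z=\mathbb R^2$, let the shocks be independent and geometrically distributed, and use expected utility with $0<\beta<1$ and the return $-((z-x)^+)^2$. The hypograph of this return is a projection of the set $\{s\ge z-x,\ a\le-s^2\}$, so it has no asymptote. The expected loss $\mathbb E((z'-y)^+)^2$ is positive for every $y$ and tends to zero as $y\to\infty$. Hence no plan is optimal.

Theorem 2 therefore complements, and does not contain, the results on the value function in [16, Section 4]. Those results allow general shocks under quadratic growth bounds.

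## A Appendix

Throughout the Appendix, limits in $k$ are taken along a fixed free ultrafilter on $\mathbb N$, and "eventually" refers to this ultrafilter. Every bounded sequence of vectors then converges, and every nonnegative sequence has a limit in $[0,\infty]$.

### A.1 Row-finite linear systems

A linear functional on $\mathbb R^I$ is called *finite* if it depends on finitely many coordinates. The following facts are classical.

**Lemma 3** *Let $(\varphi_j)$ be a family of finite functionals on $\mathbb R^I$, with common kernel $\mathcal S$.*

*i) A finite functional that vanishes on $\mathcal S$ is a finite linear combination of the $\varphi_j$.*

*ii) If $\varphi_j(\xi^k)\to b_j\in\mathbb R$ for every $j$, then some $\xi$ satisfies $\varphi_j(\xi)=b_j$ for every $j$.*

*iii) If the components of $\Lambda:\mathbb R^I\to\mathbb R^N$ are finite functionals, there are a finite set $J_0$ and a constant $c$ such that*
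$$\operatorname{dist}(\Lambda\xi,\Lambda\mathcal S)\le c\sum_{j\in J_0}|\varphi_j(\xi)|\qquad\text{for all }\xi .$$

**Proof.** The space $\mathbb R^I$ is the algebraic dual of the space $\mathcal F$ of finite functionals. If $\psi\in\mathcal F$ lies outside the span of the $\varphi_j$, some linear form on $\mathcal F$ vanishes on that span and not at $\psi$. This gives (i). In (ii), the map $\varphi\mapsto\lim_k\varphi(\xi^k)$ is linear on the span, and we extend it to $\mathcal F$. For (iii), apply (i) to the functionals $\langle e,\Lambda\,\cdot\,\rangle$, with $e$ in an orthonormal basis of $(\Lambda\mathcal S)^\perp$. ■

### A.2 Orders of magnitude

The next lemma is a version of the familiar lexicographic decomposition of a sequence (compare [8]).

**Lemma 4** *Let $(u^k)$ be a sequence in a Euclidean space $V$. There is a finite list $f_1,\dots,f_R\in V$ with the following property. If $Q$ is a linear map on $V$ and $Qu^k\ne0$ eventually, then $Qf_j\ne0$ for some $j$, and the least such $j$ satisfies*
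$$\lim_k\frac{Qu^k}{\|Qu^k\|}=\frac{Qf_j}{\|Qf_j\|}.$$

**Proof.** We use induction on $\dim V$. If $u^k=0$ eventually, there is nothing to prove. Otherwise let $f_1=\lim u^k/\|u^k\|$, and let $\tilde u^k$ be the projection of $u^k$ on $f_1^\perp$. Obtain $f_2,\dots,f_R$ from the induction hypothesis applied to $(\tilde u^k)$. If $Qf_1\neq0$, the claim follows from $Qu^k/\|u^k\|\to Qf_1$. If $Qf_1=0$, it follows from $Qu^k=Q\tilde u^k$. ■

### A.3 Proof of Proposition 2

For a subspace $E\subseteq\mathbb R^d$, let $P_E$ be the orthogonal projection on $E^\perp$. By Proposition 1, the sets $C_\nu+E$ and $P_EC_\nu$ are closed. Write $w^k_\nu=w_\nu(\xi^k)$.

Call $E$ *removable at depth $T$* if every process satisfying
$$w_\nu(\xi)\in C_\nu\ \text{ for }|\nu|<T,\qquad w_\nu(\xi)\in C_\nu+E\ \text{ for }|\nu|\ge T \tag{2}$$
can be replaced by a process with the same initial value and with $w_\nu\in C_\nu$ for all $\nu$. The subspace $\{0\}$ is removable. Fix a subspace $E$ of maximal dimension among those that are removable at some depth, and let $T$ be such a depth. We claim that
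$$\lim_k\|P_Ew^k_\nu\|<\infty\qquad\text{for every }\nu. \tag{3}$$
Suppose instead that $\theta_k=\|P_Ew^k_{\nu_*}\|\to\infty$ for some node $\nu_*$. Steps 1–3 construct a larger removable subspace.

**Step 1: a flag of recession directions.** Choose an infinite branch $\nu_0=o,\nu_1,\dots$ through $\nu_*$, and write $w_t^k=w^k_{\nu_t}$. We define subspaces $E_0=E\subset E_1\subset\cdots$, and abbreviate $P_l=P_{E_l}$.

Given $E_{l-1}$, suppose that $\lim_k\|P_{l-1}w_t^k\|/\theta_k\in(0,\infty]$ for some $t$. Let $\tau_l$ be the least such $t$, and put
$$d_l=\lim_k\frac{P_{l-1}w^k_{\tau_l}}{\|P_{l-1}w^k_{\tau_l}\|},\qquad E_l=E_{l-1}+\mathbb Rd_l .$$
The unit vector $d_l$ is orthogonal to $E_{l-1}$, so the construction stops at some $E_J$. By the choice of $\theta_k$, we have $J\ge1$. Since $\|P_lw\|\le\|P_{l-1}w\|$, we have $\tau_1\le\dots\le\tau_J$. Setting $\tau_{J+1}=\infty$, we obtain
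$$P_{l-1}w_t^k=o(\theta_k)\qquad\text{for }t<\tau_l,\quad 1\le l\le J+1. \tag{4}$$

Moreover,
$$d_l\text{ is a recession direction of }C_\nu+E_{l-1}\text{ for every node }\nu. \tag{5}$$
Indeed, by comparability there are $b$, $\rho>0$ and $c^k\in C_\nu$ with $w^k_{\tau_l}-b-\rho c^k\to0$. The points $P_{l-1}c^k$ lie in the closed convex set $C_\nu+E_{l-1}$. Their norms tend to infinity, and their directions tend to $d_l$.

**Step 2: the perturbations.** For a sequence $\eta=(\eta_t)_{t\ge-1}$ in $\mathbb R^p$, write $w_t(\eta)=A\eta_{t-1}+B\eta_t$. Let $\mathcal S$ be the space of the sequences satisfying
$$\eta_{-1}=0,\qquad P_{l-1}w_t(\eta)=0\quad\text{for }t<\tau_l,\ 1\le l\le J+1 .$$
Define $\Lambda\eta=\big(P_{l-1}w_{\tau_l}(\eta)\big)_{l=1}^J$ and $V=\Lambda\mathcal S$.

Let $\eta^k$ be the restriction of $\xi^k$ to the branch, including its initial value. Each of the finite functionals defining $\mathcal S$ is $o(\theta_k)$ at $\eta^k$, by (4) and the convergence of the initial values. Lemma 3(iii) thus gives $u^k=(u^k_1,\dots,u^k_J)\in V$ with $u^k-\Lambda\eta^k=o(\theta_k)$. The $l$-th component of $\Lambda\eta^k$ is at least of order $\theta_k$, so $u_l^k/\|u_l^k\|\to d_l$.

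Apply Lemma 4 to $(u^k)$, with $Q$ ranging over the $J$ component maps, and choose $\eta^{(j)}\in\mathcal S$ with $\Lambda\eta^{(j)}=f_j$ for $j=1,\dots,R$. We obtain indices $j(1),\dots,j(J)$ such that
$$w_t(\eta^{(j)})\in E_{l-1}\qquad\text{for all }j,\ t<\tau_l,\ 1\le l\le J+1, \tag{6}$$
$$w_{\tau_l}(\eta^{(j)})\in E_{l-1}\qquad\text{for }j<j(l),\ 1\le l\le J, \tag{7}$$
$$w_{\tau_l}(\eta^{(j(l))})\in E_{l-1}+(0,\infty)\,d_l\qquad\text{for }1\le l\le J. \tag{8}$$

**Step 3: $E_J$ is removable at depth $T+\tau_J$.** Let $\xi$ satisfy (2) with $E_J$ and $T+\tau_J$ in place of $E$ and $T$. We modify $\xi$ in stages $(s,j)$, where $s\ge T$ and $1\le j\le R$. The stages are ordered by increasing $s$ and, for equal $s$, by *decreasing* $j$.

At stage $(s,j)$ we choose a scalar $c_{\mu,j}$ for each node $\mu$ of depth $s$. We then add $c_{\mu,j}\,\eta^{(j)}_{|\nu|-s}$ to $\xi_\nu$ for every $\nu$ in the subtree rooted at $\mu$. Since $\eta^{(j)}_{-1}=0$, this changes $w_\nu$ by
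$$c_{\mu,j}\,w_{|\nu|-s}(\eta^{(j)})$$
on that subtree, and changes no other output. We call $w_{|\nu|-s}(\eta^{(j)})$ the *direction* of the stage at $\nu$; it is zero if $|\nu|<s$. Each $\xi_\nu$ is modified finitely often, so the final process is well defined. The initial value and the outputs at depths below $T$ never change.

Fix a node $\nu$ of depth $t\ge T$. Let $l^*$ be the largest $l\le J$ with $t-\tau_l\ge T$, or $0$ if there is none. Initially $w_\nu\in C_\nu+E_{l^*}$, because $l^*<J$ implies $t<T+\tau_J$. Every stage has $t-s<\tau_{l^*+1}$, so by (6) its direction at $\nu$ lies in $E_{l^*}$.

For $1\le l\le l^*$, call $\sigma_l=(t-\tau_l,j(l))$ the $l$-th *critical stage* of $\nu$. These stages have three properties.

* By (8), the direction of $\sigma_l$ at $\nu$ lies in $E_{l-1}+(0,\infty)d_l$.
* By (6) and (7), the direction at $\nu$ of every stage after $\sigma_l$ lies in $E_{l-1}$.
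* For $l<l^*$, stage $\sigma_{l+1}$ strictly precedes $\sigma_l$. Indeed, its direction is outside $E_l$, whereas the directions of $\sigma_l$ and of all later stages are in $E_l$.

Suppose that $w_\nu\in C_\nu+E_l$ just before $\sigma_l$. This is true for $l=l^*$. Then $w_\nu+\alpha d_l\in C_\nu+E_{l-1}$ for some real $\alpha$, and by (5) the same holds for all larger $\alpha$. Hence every sufficiently large coefficient at stage $\sigma_l$ brings $w_\nu$ into $C_\nu+E_{l-1}$. It stays there at all later stages, whatever their coefficients. In particular, if $l>1$, our supposition holds for $l-1$ just before $\sigma_{l-1}$.

A given stage $(s,j)$ is critical only for nodes of depth at most $s+\tau_J$, and there are finitely many of them. So each $c_{\mu,j}$ is subject to finitely many lower bounds, all determined by the earlier stages, and we choose it to meet them all.

The final process has $w_\nu\in C_\nu+E_0$ whenever $|\nu|\ge T$, so it satisfies (2). Since $E$ is removable at depth $T$, it follows that $E_J$ is removable at depth $T+\tau_J$. This contradicts the maximality of $\dim E$ and proves (3).

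**Step 4: conclusion.** By (3), $P_Ew^k_\nu$ converges for every $\nu$, and its limit belongs to the closed set $P_EC_\nu$. Lemma 3(ii) gives a process $\bar\xi$ with
$$\bar\xi_{o^-}=\lim_k\xi^k_{o^-},\qquad P_Ew_\nu(\bar\xi)=\lim_kP_Ew^k_\nu\quad\text{for all }\nu .$$
In particular, $w_\nu(\bar\xi)\in C_\nu+E$ for all $\nu$.

It remains to correct the finitely many outputs of depth below $T$. Let $\mathcal S'$ be the space of the processes with zero initial value and all outputs in $E$. Put
$$\Lambda'\xi=(w_\nu(\xi))_{|\nu|<T},\qquad C=\prod_{|\nu|<T}C_\nu .$$
By Lemma 3(iii), $\operatorname{dist}(\Lambda'\xi^k-\Lambda'\bar\xi,\ \Lambda'\mathcal S')\to0$. By hypothesis, $\operatorname{dist}(\Lambda'\xi^k,C)\to0$. Hence $\Lambda'\bar\xi$ lies in the closure of $C+\Lambda'\mathcal S'$, and this set is closed by Proposition 1.

There is therefore $\eta\in\mathcal S'$ with $\Lambda'(\bar\xi-\eta)\in C$. The process $\bar\xi-\eta$ has the required initial value and satisfies (2). The removability of $E$ completes the proof. ■
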